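# Estimation of two ordered mean residual life functions that may touch

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $M_1\le M_2$ be two mean residual life functions (MRLFs), to be estimated from independent samples. The projection estimators of Hu, Kochar, Mukerjee and Samaniego converge weakly when the curves coincide or stay apart, and for continuous distributions in no other case. We construct ordered estimators, themselves MRLFs, that converge weakly whatever the set on which the curves touch. The convergence is in the uniform norm on compact intervals below the right endpoints of the supports. We assume finite variances, a finite positive limiting ratio of the sample sizes, and that neither support ends in an isolated atom. For suitable absolute tuning constants, the asymptotic mean squared error at every age in these intervals is at most that of both the empirical and the projection estimator, and is strictly smaller where the curves touch. The bound by the empirical estimator persists under local alternatives. Under the same assumptions we determine exactly when the projection estimators converge weakly. We also show that a first moment suffices for the asymptotic unbiasedness of both pairs of restricted estimators.

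*MSC:* primary 62G05; 62G20; 62N05

*Keywords:* Mean residual life; Order restricted inference; Weak convergence; Asymptotic mean squared error

## 1. Introduction

A lifetime $X$ with survival function (s.f.) $S$ and finite mean has the mean residual life function (MRLF)

$$M(x)=E[X-x\mid X>x]=\frac1{S(x)}\int_x^\infty S(u)\,du,$$

with $M(x)=0$ when $S(x)=0$. When one treatment is believed to give a longer remaining life than another at all ages, their MRLFs should be estimated under the restriction $M_1\le M_2$. The restriction matters most where the curves meet. They may well meet at some ages and not at others, as happens when the benefit of a treatment wears off.

The empirical MRLF was studied by Yang (1978) and Hall and Wellner (1979). Estimation under $M_1\le M_2$ began with Ebrahimi (1993). Hu et al. (2002) analyzed the projection estimators, which pool the samples at each age where the empirical MRLFs are in the wrong order. Their Theorem 5.2 assumes common discontinuities. It gives weak convergence on $[0,b]$ if $M_1<M_2$ or $M_1=M_2$ throughout, and nonconvergence if the curves touch and separate.

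The same failure was found for stochastically ordered distributions by Rojo (1995). Pointwise projection was later extended to several distributions and to competing risks by El Barmi and Mukerjee (2005, 2006), and the weak convergence theorem of the latter paper excludes partial contact by assumption. In other problems with discontinuous limits, Bücher et al. (2014) recover convergence by weakening the topology.

In this paper we keep the uniform topology and remove the exceptional case. We assume finite variances, sample sizes with a finite positive limiting ratio, and no isolated atom at the right end of either support. Nothing is assumed about the contact set, and the discontinuities need not be common. Our main result, Theorem 4.3, gives ordered MRLF estimators that converge weakly for every such pair. For suitable absolute tuning constants, their asymptotic mean squared error (AMSE) exceeds neither that of the projection estimators nor that of the empiricals. A change of estimator is necessary: Theorem 4.2 shows that no estimator asymptotically equivalent to the projection estimator inside the contact set can converge weakly for all pairs.

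We also address two points left open by Hu et al. (2002). They asked whether a first moment suffices for asymptotic unbiasedness, and it does. Their simulations suggested that projection always reduces the mean squared error, but we show that it can increase the AMSE by an arbitrarily large factor.

Several ingredients come from earlier work.

- Inverse variance weights are those of the normal theory of Lee (1981) and Kelly (1989). Ebrahimi (1993) also chose weights by estimating the mean squared error.
- Our smoothing step is a sup-convolution of Pasch–Hausdorff type (Rockafellar and Wets, 1998).
- Running extrema were used to restore monotonicity by Kochar et al. (2000).
- The idea of perturbing the positive part estimator of a normal mean is in Shao and Strawderman (1996).

Section 2 defines the estimators. Section 3 treats consistency and asymptotic unbiasedness. Section 4 contains the weak convergence theory, the comparison of risks and an example. Section 5 has some concluding remarks.

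## 2. The estimators

For $i=1,2$, let $P_i$ be a law on $[0,\infty)$ with finite mean, s.f. $S_i$, MRLF $M_i$ and right endpoint $b_i\in(0,\infty]$. We assume that $g=M_2-M_1\ge0$, so that $b_1\le b_2$. The function $V_i(x)=x+M_i(x)$ is nondecreasing. Let $\sigma_i^2(x)$ be the variance of the $i$th lifetime given that it exceeds $x$.

We observe independent samples of sizes $n=n_1$ and $n_2$. A hat marks a quantity computed from the empirical laws. In particular $\hat b_i$ is the $i$th sample maximum, and we put $\hat b=\hat b_1\wedge\hat b_2$. The projection estimators are

$$M_1^*=\hat M_1-\hat w_2(\hat M_1-\hat M_2)^+,\qquad M_2^*=\hat M_2+\hat w_1(\hat M_1-\hat M_2)^+,\tag{2.1}$$

where $\hat w_i=n_i\hat S_i/(n_1\hat S_1+n_2\hat S_2)$ and $0/0=0$.

### 2.1. A change of scale

We shall index the corrections by the expected age at death $v=V_i(x)$ instead of by $x$. This accommodates atoms and gaps in the supports.

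Suppose that $P_i$ is nondegenerate with finite variance. Let $Q_i(u)=\inf\{x\ge0:S_i(x)\le u\}$, and let $H_i(p)=p^{-1}\int_0^pQ_i$ be the Hardy–Littlewood maximal function. As $p$ increases from $P_i\{b_i\}$ to 1, $H_i$ decreases continuously and strictly from $b_i$ to the mean $H_i(1)$. For $0\le v<b_i$ define $p_i(v)$ and $t_i(v)$ by

$$H_i(p_i(v))=v\vee H_i(1),\qquad t_i(v)=\min_c\int_0^{p_i(v)}(Q_i(u)-c)^2\,du.$$

Both functions are positive, continuous and nonincreasing, and $t_i(v)\to0$ as $v\uparrow b_i$. Since $Q_i(u)>x$ exactly when $u<S_i(x)$, the condition $\sigma_i^2(x)>0$ implies

$$V_i(x)<b_i,\qquad p_i(V_i(x))=S_i(x),\qquad t_i(V_i(x))=S_i(x)\sigma_i^2(x).\tag{2.2}$$

### 2.2. The envelope estimators

Fix $r>0$ and $0\le\eta\le\frac12$. These constants do not vary with the sample sizes. Put

$$\psi(u)=u^++\eta\gamma(u),\qquad \gamma(u)=u(u+2)e^uI[u<0],\qquad\psi(-\infty)=0.\tag{2.3}$$

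Then $\psi$ is Lipschitz, $\psi(u)\ge u$, and $\psi\circ\log$ is continuous on $[0,\infty)$.

Suppose that neither sample is constant. On $[0,\hat b)$ let

$$\hat s_i=\frac{(n\hat t_i/n_i)^{1/2}}{\hat p_i},\qquad \hat s=(\hat s_1^2+\hat s_2^2)^{1/2},\qquad \hat a_i=\frac{\hat s_i^2}{\hat s},$$

$$\hat\Lambda=-\log(\hat p_1\hat p_2\hat t_1\hat t_2),\qquad \hat\kappa(v,u)=\bigl(1-|\hat\Lambda(v)-\hat\Lambda(u)|/r\bigr)^+ .\tag{2.4}$$

With $\hat I=\{y\ge0:\hat V_1(y)\vee\hat V_2(y)<\hat b\}$, define an upper envelope of the standardized violations of the order by

$$\hat F(v)=\sup_{y\in\hat I}\left\{\frac{\sqrt n\,[\hat M_1(y)-\hat M_2(y)]}{\hat s(\hat V_1(y))}+\log\hat\kappa(v,\hat V_1(y))\right\}.\tag{2.5}$$

The expression in braces takes only finitely many values, and $\sup\emptyset=-\infty$. Set $\hat C_i=\hat a_i\psi(\hat F)$ on $[0,\hat b)$ and $\hat C_i=0$ elsewhere. If a sample is constant, set $\hat C_1=\hat C_2=0$. Taking $y=x$ in (2.5) gives

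$$(\hat C_1+\hat C_2)(\hat V_1(x))\ge\sqrt n\,[\hat M_1(x)-\hat M_2(x)],\qquad x\in\hat I.\tag{2.6}$$

Let $\delta=(n_1+n_2)^{-1/4}$. The envelope estimators $\tilde M_i$ are obtained in three steps.

1. Let $M_i^\circ(x)$ be the point of $[(1-\delta)\hat M_i(x),(1+\delta)\hat M_i(x)]$ nearest to $\hat M_i(x)+(-1)^in^{-1/2}\hat C_i(\hat V_i(x))$.
2. Let $M_i^\dagger(x)=\inf_{y\ge x}\{y+M_i^\circ(y)\}-x$.
3. Let $\tilde M_1=M_1^\dagger\wedge M_2^\dagger$ and $\tilde M_2=M_1^\dagger\vee M_2^\dagger$.

The function $y+(1-\delta)\hat M_i(y)=\delta y+(1-\delta)\hat V_i(y)$ is nondecreasing. Hence

$$(1-\delta)\hat M_i\le M_i^\dagger\le(1+\delta)\hat M_i.\tag{2.7}$$

By the characterization of Hall and Wellner (1981), a right-continuous function $m\ge0$ is an MRLF if $x+m(x)$ is nondecreasing and, for some finite $\beta$, $m$ vanishes on $[\beta,\infty)$ and is bounded away from 0 on compact subsets of $[0,\beta)$. (The case $\beta=0$ is the point mass at 0.) Step 2 and (2.7) give these properties for $M_i^\dagger$, and minima and maxima preserve them. Thus $\tilde M_1\le\tilde M_2$ are MRLFs for every data set.

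## 3. Consistency and asymptotic unbiasedness

We write $\|f\|_0^b=\sup_{0\le x\le b}|f(x)|$.

**Theorem 3.1.** *Assume only that the means are finite, and let $\check M_i$ be $M_i^*$ or $\tilde M_i$. For every finite $b$, as $n_1,n_2\to\infty$,*

$$\|\check M_i-M_i\|_0^b\to0\ \text{ a.s.}\qquad\text{and}\qquad E\|\check M_i-M_i\|_0^b\to0.$$

*In particular, the bias tends to 0 uniformly on $[0,b]$.*

**Proof.** We first treat $\hat M_i$. Let $b<b_i$. The almost sure convergence (Yang, 1978) follows from $\sup|\hat S_i-S_i|\to0$ and $\int|\hat S_i-S_i|\to0$.

Conditioning on the number of observations above $b$ gives
$$E\hat M_i(b)=M_i(b)P[\hat S_i(b)>0]\to M_i(b).$$
By Scheffé's lemma, $\hat M_i(b)$ is uniformly integrable. Since $\hat V_i$ is nondecreasing, $\|\hat M_i\|_0^b\le b+\hat M_i(b)$, and convergence in mean follows. Both conclusions extend to $b\ge b_i$, because $\hat M_i$ and $M_i$ lie in $[0,\varepsilon]$ on $[b_i-\varepsilon,\infty)$.

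Where $\hat M_1>\hat M_2$, the common value $m$ of $M_1^*$ and $M_2^*$ satisfies
$$\hat M_2-M_2\le m-M_2\le m-M_1\le\hat M_1-M_1.$$
Also, sorting a pair does not increase its maximum distance from an ordered pair. With (2.7), both estimators therefore satisfy

$$|\check M_i-M_i|\le\max_j\{|\hat M_j-M_j|+\delta\hat M_j\},$$

which proves the theorem. □

## 4. Asymptotic distributions and weak convergence

Throughout this section we make the following assumption.

**(A)** For $i=1,2$ and $0\le x<b_i$, $0<\sigma_i^2(x)<\infty$. The size $n$ runs through the positive integers, and $n_2=n_2(n)$ satisfies $n_2/n\to\alpha\in(0,\infty)$.

The first condition says that the variances are finite and that $b_i$ is not an isolated point of the support of $P_i$. It holds for all continuous laws with finite variance.

Put $\alpha_1=1$, $\alpha_2=\alpha$ and $s_i=(t_i/\alpha_i)^{1/2}/p_i$. Define $s$, $a_i$, $\Lambda$ and $\kappa$ on $[0,b_1)$ as in (2.4), without hats. Then $\Lambda$ is continuous and nondecreasing, and $\Lambda(v)\to\infty$ as $v\uparrow b_1$. For independent standard Brownian motions $B_1$ and $B_2$, let

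$$\zeta_i(v)=\frac{B_i(t_i(v))}{\sqrt{\alpha_i}\,p_i(v)},\qquad Z_i=\zeta_i\circ V_i,\qquad G=\frac{\zeta_1-\zeta_2}{s}.$$

Thus $\zeta_i(v)$ has variance $s_i^2(v)$, and $G(v)$ is standard normal.

Let $\rho(P,P')=\int(1+x^2)\,d|P-P'|$. A *local sequence* is a sequence of pairs $(P_{1n},P_{2n})$ with MRLFs $M_{1n}\le M_{2n}$, such that $P_{in}\ll P_i$ and $\rho(P_{in},P_i)\to0$. No rate is imposed, and the constant sequence is included. When sampling from such a sequence we write $g_n=M_{2n}-M_{1n}$ and

$$Z_{in}=\sqrt n(\hat M_i-M_{in}),\qquad Z_{in}^*=\sqrt n(M_i^*-M_{in}),\qquad\tilde Z_{in}=\sqrt n(\tilde M_i-M_{in}).$$

The AMSE of an estimator $\check M_i(x)$ is

$$\lim_{L\to\infty}\limsup_{n\to\infty}E\bigl[L\wedge n(\check M_i(x)-M_{in}(x))^2\bigr].$$

This is the second moment of the limit law when there is one.

### 4.1. The unrestricted estimators

The next lemma extends the results of Yang (1978) and Hall and Wellner (1979) to local sequences. The Brownian representation is due to Hall and Wellner.

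**Lemma 4.1.** *Along every local sequence, $(Z_{1n},Z_{2n})\Rightarrow(Z_1,Z_2)$ for the topology of locally uniform convergence on $[0,b_1)$ and $[0,b_2)$. Moreover $\hat b_i\le b_i$ a.s. and, in probability, $\hat b_i\to b_i$ and $(\hat S_i,\hat V_i,\hat p_i,\hat t_i)\to(S_i,V_i,p_i,t_i)$ locally uniformly on $[0,b_i)$.*

**Proof.** We use the central limit theorem under sequences (van der Vaart and Wellner, 1996, Section 2.8.3). It applies to a measurable VC class whose envelope is uniformly square integrable under $P_{in}$ and whose covariances converge uniformly to those under $P_i$. Its conclusion is that the empirical process converges weakly to the $P_i$-Brownian bridge. Convergence in $\rho$ gives these conditions for the functions $I[u>x]$ and $uI[u>x]$.

Put $V_{in}(x)=x+M_{in}(x)$, which tends to $V_i$ locally uniformly. When $\hat S_i(x)>0$,

$$Z_{in}(x)=\frac{\sqrt n}{\hat S_i(x)}\int[u-V_{in}(x)]I[u>x]\,d(\hat P_i-P_{in})(u).$$

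The limit is therefore centered Gaussian, with covariance $\sigma_i^2(y)/(\alpha_iS_i(x))$ for $x\le y$. By (2.2), this is the covariance of $Z_i$.

The empirical s.f. and second moment converge in probability, so $\hat Q_i\to Q_i$ in $L^2(0,1)$ in probability. Since $P_{in}\ll P_i$, we have $\hat b_i\le b_i$, and hence $\hat b_i\to b_i$. Also $\hat H_i\to H_i$ pointwise. Strict monotonicity of $H_i$ gives $\hat p_i\to p_i$, and then $\hat t_i\to t_i$. These functions are monotone with continuous limits, so their convergence is locally uniform. □

By the almost sure representation theorem (van der Vaart and Wellner, 1996, Theorem 1.10.4), we may and do assume that all the convergences in Lemma 4.1 hold almost surely.

### 4.2. The projection estimators

Let $w_i=\alpha_iS_i/(S_1+\alpha S_2)$. From (2.1),

$$Z_{in}^*=Z_{in}+(-1)^i\hat w_{3-i}\,(Z_{1n}-Z_{2n}-\sqrt n\,g_n)^+.\tag{4.1}$$

For a fixed pair and $x<b_1$, it follows that $Z_{in}^*(x)$ converges in law to

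$$Z_i^*(x)=Z_i(x)+(-1)^iw_{3-i}(x)\,(Z_1(x)-Z_2(x))^+I[g(x)=0].\tag{4.2}$$

We use the following consequence of Billingsley (1968, Theorem 15.3). If processes $W_k$ are tight in the Skorohod space $D[0,b]$, and $x_k'<x_k<x_k''$ with $x_k''-x_k'\to0$, then

$$|W_k(x_k)-W_k(x_k')|\wedge|W_k(x_k'')-W_k(x_k)|\to0\quad\text{in probability}.\tag{4.3}$$

**Theorem 4.1.** *Assume (A) and let $0<b<b_1$. For a fixed pair, $(Z_{1n}^*,Z_{2n}^*)$ converges weakly in $D[0,b]^2$ if and only if*

$$\inf\{g(x):0\le x\le b,\ g(x)>0\}>0,\tag{4.4}$$

*where $\inf\emptyset=\infty$. The convergence then holds in the uniform norm, with limit (4.2).*

**Proof.** Under (4.4), the positive part in (4.1) vanishes on $\{g>0\}\cap[0,b]$ for large $n$. This gives uniform convergence to (4.2).

If (4.4) fails, there is a strictly monotone sequence $y_k$ in $[0,b]$ with $g(y_k)>0$ and $g(y_{k+1})/g(y_k)\to0$. The sequences $V_1(y_k)$ and $V_2(y_k)$ have a common limit $v<b_1$, and $w_2(y_k)\to w>0$.

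Take $n=\lceil g(y_k)^{-2}\rceil$. The values of $\sqrt n\,g$ at $y_{k-1},y_k,y_{k+1}$ tend to $\infty,1,0$. With $\Delta=\zeta_1(v)-\zeta_2(v)$, the values of $Z_{1n}^*$ at these points tend to

$$\zeta_1(v),\qquad\zeta_1(v)-w(\Delta-1)^+,\qquad\zeta_1(v)-w\Delta^+.$$

Since $P[\Delta>1]>0$, (4.3) fails. □

**Remark.** For continuous s.f.s, (4.4) says that $g\equiv0$ or $g>0$ on $[0,b]$. When there are atoms, the criterion also corrects Theorem 5.2(ii) of Hu et al. (2002). Take two laws on the positive integers that have the same geometric conditional law beyond 1, with $P_1\{1\}>P_2\{1\}>0$. Then $g$ is a positive constant on $[0,1)$ and is zero afterwards, so weak convergence holds.

One might hope to restore convergence by smoothing $M_1^*$ with a vanishing bandwidth. The next result rules out every asymptotically negligible modification.

**Theorem 4.2.** *Let the sample sizes be as in (A), and let $\check M_1$ be an estimator with paths in $D[0,1]$. Suppose that $\sqrt n[\check M_1(x)-M_1^*(x)]\to0$ in probability whenever the ordered pair is continuous, has finite variances, and satisfies $M_1=M_2>0$ near $x\in(0,1)$. Then there is a continuous ordered pair with finite variances and $b_1=\infty$ for which $\sqrt n(\check M_1-M_1)$ is not tight in $D[0,1]$.*

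**Proof.** Let $P_1$ be standard exponential, and let $(x_k',x_k,x_k'')=4^{-k}(1,2,3)$. Choose smooth functions $0\le\chi_k\le1$, supported in $(x_k',x_k'')$, with $\chi_k(x_k)=1$. We shall choose integers $\nu_1<\nu_2<\cdots$ with $\nu_k^{-1/2}\sup|\chi_k'|\le\frac12$. Then $m_k=1+\sum_{j\le k}\nu_j^{-1/2}\chi_j$ is the MRLF of the law $R_k$ with density

$$\frac{1+m_k'(x)}{m_k^2(x)}\exp\left(-\int_0^x\frac{du}{m_k(u)}\right).$$

Suppose that $\nu_1,\dots,\nu_{k-1}$ have been chosen. The law with MRLF $m_{k-1}+n^{-1/2}\chi_k$ has density $1+O(n^{-1/2})$ with respect to $R_{k-1}$, uniformly in $x$. Paired with $P_1$, these laws form a local sequence. The likelihood ratios of the full samples have bounded second moments, so this sequence is contiguous to $(P_1,R_{k-1})$.

Under $(P_1,R_{k-1})$ the hypothesis applies at $x_k',x_k,x_k''$. Let $T_{kn}$ be the vector of values of $\sqrt n(\check M_1-1)$ at these points. By contiguity and (4.1), along the local sequence $T_{kn}$ converges in law to the vector $T_k$ of values of
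$$Z_1-w_2(Z_1-Z_2-\chi_k)^+,$$
computed for $(P_1,R_{k-1})$. Choose $\nu_k$ so large that the law of $T_{k\nu_k}$ under $(P_1,R_k)$ is within Prokhorov distance $1/k$ of that of $T_k$, and

$$\rho(R_k,R_{k-1})\le2^{-k}\Big/\Bigl(1+\sum_{j<k}n_2(\nu_j)\Bigr).$$

The laws $R_k$ converge in $\rho$ to a continuous law $R$ with finite variance and MRLF $\lim m_k\ge1$. Moreover $n_2(\nu_k)\rho(R,R_k)\le2^{-k}$. Hence, under $(P_1,R)$, the vectors $T_{k\nu_k}$ have the same limit law as $T_k$. Its coordinates are

$$Z_1(0)-w_2(0)(Z_1(0)-Z_2(0)-e)^+,\qquad e=0,1,0.$$

Both consecutive differences are nonzero with probability $\frac12$, so (4.3) fails. □

### 4.3. The envelope estimators

Let $K$ be the set of $v<b_1$ for which there are $y_j<b_1$ with $V_1(y_j)\to v$ and $g(y_j)\to0$. This is the contact set on the new scale. For $v<b_1$ define

$$F(v)=\sup_{u\in K}\{G(u)+\log\kappa(v,u)\},\qquad C_i(v)=a_i(v)\psi(F(v)),\tag{4.5}$$

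and put $C_i(v)=0$ for $v\ge b_1$. We can now state the main result.

**Theorem 4.3.** *Assume (A), and let $M_1\le M_2$ be otherwise arbitrary.*

(i) *For all $r>0$, $0\le\eta\le\frac12$ and $b<b_1$, under the fixed pair,*

$$(\tilde Z_{1n},\tilde Z_{2n})\Rightarrow(Z_1-C_1\circ V_1,\ Z_2+C_2\circ V_2)$$

*in the uniform norm on $[0,b]$. The $i$th limit process is continuous wherever $S_i$ is.*

*Moreover, there are absolute constants $\eta_0,r_0>0$ such that the following hold for $\eta=\eta_0$, $0<r\le r_0$, $i=1,2$ and every $0\le x<b_1$.*

(ii) *Under the fixed pair,*

$$\mathrm{AMSE}\,\tilde M_i(x)\le\min\{\mathrm{AMSE}\,\hat M_i(x),\ \mathrm{AMSE}\,M_i^*(x)\}.$$

*The inequality is strict if $M_1(x)=M_2(x)$, and more generally if $V_i(x)<b_1$ and $\kappa(V_i(x),u)>0$ for some $u\in K$.*

(iii) *Along every local sequence, $\tilde Z_{in}$ is asymptotically tight in the uniform norm on $[0,b]$ for each $b<b_1$, and $\mathrm{AMSE}\,\tilde M_i(x)\le\mathrm{AMSE}\,\hat M_i(x)$.*

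Part (iii) shows that the gain in (ii) is not paid for by a risk above that of the empiricals at nearby pairs, as it would be for a Hodges-type estimator.

We first derive an expansion that holds along every local sequence. If $b_1=b_2$, put $y_0=b_1$. Otherwise $V_2(b_1-)>b_1$, and we fix $y_0\in(0,b_1)$ with $V_2(y_0)>b_1$. In both cases $\hat I\subset[0,y_0)$ for large $n$. With $h_n(y)=\sqrt n\,g_n(y)/s(V_1(y))\ge0$, let

$$F_n(v)=\sup_{0\le y<y_0}\{G(V_1(y))-h_n(y)+\log\kappa(v,V_1(y))\}.\tag{4.6}$$

Put $C_{in}=a_i\psi(F_n)$ on $[0,b_1)$, and $C_{in}=0$ elsewhere.

**Lemma 4.2.** *Along every local sequence, the following hold almost surely.*

(a) *On compact subsets of $[0,b_i)$ the functions $C_{in}$ are uniformly bounded and equicontinuous, and $\hat C_i-C_{in}\to0$ uniformly.*

(b) *For $b<b_1$, $\ \|\tilde Z_{in}-Z_i-(-1)^iC_{in}\circ V_i\|_0^b\to0$.*

**Proof.** (a) Fix $v_0<b_1$, and choose $v_1<b_1$ with $\Lambda(v_1)>\Lambda(v_0)+r$. Recall that $V_1(y)\ge y$ and $\hat V_1(y)\ge y$. For $v\le v_0$ and large $n$, only points of $J=[0,v_1]\cap[0,y_0)$ can therefore contribute to (2.5) or (4.6).

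On $J$ we have $\hat V_1\to V_1$ uniformly and $V_1\le V_1(v_1)<b_1$. Lemma 4.1 gives

$$\frac{\sqrt n[\hat M_1(y)-\hat M_2(y)]}{\hat s(\hat V_1(y))}=(1+o(1))\,[G(V_1(y))+o(1)-h_n(y)]$$

uniformly on $J$. Now $\sup_{h\ge0}|e^{-\lambda h}-e^{-h}|\to0$ as $\lambda\to1$. Hence the exponentials of the expressions in braces in (2.5) and (4.6) differ by $o(1)$, uniformly in $y\in J$ and $v\le v_0$.

If $y\in J\setminus\hat I$ and $n$ is large, then $\hat V_2(y)\ge\hat b$. Since $\hat b\to b_1$, the difference $\hat M_2(y)-\hat M_1(y)$ then exceeds a positive constant, and these exponentials are uniformly $o(1)$. Consequently

$$\sup_{v\le v_0}|e^{\hat F(v)}-e^{F_n(v)}|\to0.$$

With $L=\sup_{u\le v_1}e^{G(u)}$ we also have, for $v,v'\le v_0$,

$$e^{F_n(v)}\le L,\qquad|e^{F_n(v)}-e^{F_n(v')}|\le L|\Lambda(v)-\Lambda(v')|/r.\tag{4.7}$$

Since $\psi\circ\log$ and $a_i$ are continuous and $\hat a_i\to a_i$ uniformly, (a) holds on $[0,v_0]$.

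It remains to treat $i=2$ when $b_1<b_2$. In this case $\hat V_1(y_0)\to V_1(y_0)<b_1$. Choose $v_2<b_1$ with $\Lambda(v_2)>\Lambda(V_1(y_0))+r$. Then $C_{2n}$ vanishes on $[v_2,\infty)$, and so does $\hat C_2$ for large $n$. Taking $v_0>v_2$ proves (a).

(b) We show that the truncation, the running infimum and the sorting each have an effect $o(n^{-1/2})$ on $[0,b]$.

Choose $c_i\in(V_i(b),b_i)$. On $[0,c_i]$, for large $n$, $\hat V_i$ stays in a compact subset of $[0,b_i)$ and $\hat M_i$ is bounded away from 0. As $n^{-1/2}=o(\delta)$, the truncation in Step 1 is eventually inactive there. Thus

$$V_i^\circ(y):=y+M_i^\circ(y)=\hat V_i(y)+(-1)^in^{-1/2}\hat C_i(\hat V_i(y)),\qquad y\le c_i.\tag{4.8}$$

Let $x\le b$. Points $y>c_i$ eventually do not affect the infimum in Step 2, because $V_i^\circ(y)>c_i$ while $V_i^\circ(x)\le V_i(b)+o(1)$. If $x\le y\le c_i$ and $V_i^\circ(y)<V_i^\circ(x)$, then (4.8) gives $0\le\hat V_i(y)-\hat V_i(x)=O(n^{-1/2})$. By (a),

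$$\sqrt n\,[V_i^\circ(x)-V_i^\circ(y)]\le|\hat C_i(\hat V_i(x))-\hat C_i(\hat V_i(y))|=o(1),$$

uniformly in $x$ and $y$. Hence $\|M_i^\dagger-M_i^\circ\|_0^b=o(n^{-1/2})$.

Next suppose that $M_1^\circ(x)>M_2^\circ(x)$. Then (4.8) bounds $\hat V_2(x)-\hat V_1(x)$ above by $O(n^{-1/2})$. The opposite difference is at most $n^{-1/2}(Z_{1n}(x)-Z_{2n}(x))$, since $g_n\ge0$. So $|\hat V_1(x)-\hat V_2(x)|=O(n^{-1/2})$, and $x\in\hat I$ for large $n$. By (2.6) and (a),

$$\sqrt n\,[M_1^\circ(x)-M_2^\circ(x)]\le\hat C_2(\hat V_1(x))-\hat C_2(\hat V_2(x))=o(1),$$

uniformly in $x\le b$. Step 3 therefore also has an effect $o(n^{-1/2})$. Now (b) follows from (4.8), (a) and Lemma 4.1. □

**Proof of Theorem 4.3(i).** For a fixed pair and $v<b_1$, the sequence $F_n(v)$ decreases to a limit $\ell$.

Let $u\in K$, and let $y_j$ be as in the definition of $K$. Then $V_2(y_j)\to u<b_1$, so eventually $y_j<y_0$. Substituting $y_j$ in (4.6) and letting $j\to\infty$ gives $F_n(v)\ge G(u)+\log\kappa(v,u)$. Thus $\ell\ge F(v)$.

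Conversely, suppose that $\ell>-\infty$, and let $y_n$ attain the supremum in (4.6) to within $1/n$. The points $V_1(y_n)$ lie in the compact set

$$\mathcal N_v=\{u\in[0,b_1):|\Lambda(u)-\Lambda(v)|\le r\},$$

on which $G$ and $s$ are bounded. Hence $\sqrt n\,g(y_n)$ is bounded. Any limit point $u$ of $V_1(y_n)$ therefore lies in $K$, and $\ell\le G(u)+\log\kappa(v,u)\le F(v)$.

So $C_{in}\to C_i$ pointwise. By Lemma 4.2(a), the convergence is locally uniform and $C_i$ is continuous on $[0,b_i)$. Lemma 4.2(b) completes the proof. □

### 4.4. Asymptotic mean squared errors

The comparison of risks rests on a one-dimensional inequality that is stable under small, arbitrarily dependent perturbations. Derivatives at 0 are taken from the right. Put

$$q_\varepsilon=2\psi'-2\varepsilon|\psi'|-\psi^2.$$

**Lemma 4.3.** *There are absolute constants $\eta_0,\varepsilon\in(0,\frac12]$ with the following property when $\eta=\eta_0$. Let $N$ be standard normal, let $0\le\mu<\infty$, and let $T$ and $\xi$ be random variables such that*

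$$|T-(N-\mu)|\le\xi,\qquad Ee^{4\xi}\le1+\varepsilon.$$

*Then $Eq_\varepsilon(T)>0$. If $\mu=0$, then $Eq_\varepsilon(T)>\frac12$.*

**Proof.** For $u<0$ we have $\gamma'(u)=(u^2+4u+2)e^u$. Thus $2\gamma'-|\gamma'|-\gamma^2$ is bounded, and it exceeds $e^u$ for all sufficiently negative $u$. So there is an absolute constant $c_0>0$ with

$$2\gamma'(u)-|\gamma'(u)|-\gamma^2(u)\ge e^u-c_0e^{2u}\qquad\text{for all }u.\tag{4.9}$$

First consider $U=N-\mu$, and put $\Gamma(\mu)=Eq_0(U)$. We use the identity $E[Nf(N)]=Ef'(N)$ for Lipschitz $f$ (Stein, 1981). It gives $E(U^+)^2\le E[NU^+]=P[U>0]$. Therefore

$$\Gamma(\mu)\ge P[U>0]+\eta E[2\gamma'(U)-\eta\gamma^2(U)].\tag{4.10}$$

By (4.9), the last expectation is at least $e^{1/2-\mu}-c_0e^{2-2\mu}$. This is positive for $\mu\ge\mu_0$, where $\mu_0$ does not depend on $\eta$. For $\mu\le\mu_0$, the right side of (4.10) is at least $P[N>\mu_0]-O(\eta)$.

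Let $\phi$ be the standard normal density. Since $(2-z)(e^{-z}-e^{-2})\ge0$,

$$E\gamma'(N)=E[N\gamma(N)]=\int_0^\infty z^2(2-z)e^{-z}\phi(z)\,dz\ge e^{-2}\bigl(1-\sqrt{2/\pi}\bigr)>0.$$

We can therefore fix $\eta=\eta_0$ so small that

$$\Gamma(\mu)>0\ \text{ for all }\mu\ge0,\qquad\Gamma(0)>\tfrac12.\tag{4.11}$$

Now consider $T$. For $\varepsilon\le\frac12$, use (4.9) on $u<0$ and the bound $q_\varepsilon(u)\ge-u^2$ on $u\ge0$. They give
$$q_\varepsilon(u)\ge\eta_0e^u-(c_0+2)e^{2u}\qquad\text{for all }u.$$
Jensen's inequality gives $Ee^T\ge e^{-\mu-1}$, and the Cauchy–Schwarz inequality gives $Ee^{2T}\le\sqrt2\,e^{4-2\mu}$. Hence $Eq_\varepsilon(T)>0$ for $\mu\ge\mu_1$, where $\mu_1$ does not depend on $\varepsilon$.

If no $\varepsilon$ had the stated property, there would be counterexamples $T_j$ with $\varepsilon_j\to0$ and shifts converging to some $\mu\in[0,\mu_1]$. Then $T_j\to N-\mu$ in law, with bounded fourth moments. The function $q_0$ has quadratic growth and is continuous except at 0, and $q_{\varepsilon_j}\to q_0$ uniformly. Thus $Eq_{\varepsilon_j}(T_j)\to\Gamma(\mu)$, contradicting (4.11). □

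**Proof of Theorem 4.3(ii) and (iii).** Tightness follows from Lemma 4.2 and (4.7).

Fix $i$ and $x$, and put $v=V_i(x)$. The AMSE of $\hat M_i(x)$ is $s_i^2(v)$. If $v\ge b_1$, then $i=2$, $g(x)>0$ and $C_{2n}(v)=C_2(v)=0$, so the assertions are immediate. Assume that $v<b_1$.

Both $F(v)$ and $F_n(v)$ have the form

$$T=\sup_j\{G(u_j)-h_j\},$$

with nonrandom $u_j\in\mathcal N_v$ and nonrandom $h_j\in[0,\infty]$. Put $\mu=\inf_jh_j$ and

$$W=\zeta_i(v)+(-1)^ia_i(v)\psi(T).$$

If $\mu=\infty$, then $W=\zeta_i(v)$. We claim that, for an absolute $r_0$ and all $r\le r_0$,

$$EW^2<s_i^2(v)\ \text{ if }\mu<\infty,\qquad EW^2<s_i^2(v)-\tfrac12a_i^2(v)\ \text{ if }\mu=0.\tag{4.12}$$

The four factors in the definition of $\Lambda$ are all nonincreasing. So for $u\in\mathcal N_v$, the absolute changes in their logarithms between $v$ and $u$ sum to at most $r$. In particular, the ratios $s_1(u)/s_1(v)$, $s_2(u)/s_2(v)$ and $s(u)/s(v)$ lie in $[e^{-r},e^r]$.

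For $l=1,2$, let $\bar B_l(\tau)=B_l(\tau t_l(v))/\sqrt{t_l(v)}$. These are independent standard Brownian motions, and

$$G(u)=\sum_{l=1}^2(-1)^{l-1}\frac{s_l(v)}{s(v)}\cdot\frac{p_l(v)s(v)}{p_l(u)s(u)}\,\bar B_l\!\left(\frac{t_l(u)}{t_l(v)}\right).$$

It follows that

$$|T-(G(v)-\mu)|\le\sup_{u\in\mathcal N_v}|G(u)-G(v)|\le\xi_r,$$

where

$$\xi_r=\sum_{l=1}^2\sup\bigl\{|\lambda\bar B_l(\tau)-\bar B_l(1)|:\ |\log\tau|\le r,\ |\log\lambda|\le2r\bigr\}.$$

The law of $\xi_r$ depends only on $r$. It has all exponential moments, and $\xi_r\downarrow0$ as $r\downarrow0$. With $\varepsilon$ as in Lemma 4.3, choose $r_0$ so that

$$Ee^{4\xi_{r_0}}\le1+\varepsilon\qquad\text{and}\qquad e^{3r_0}\le1+\varepsilon.$$

Next let $N'=(-1)^{i-1}\zeta_i(v)/s_i(v)$. Write $G(u)=c(u)N'+G^\perp(u)$, where $c(u)=\mathrm{Cov}(N',G(u))$ and the process $G^\perp$ is independent of $N'$. For $u\in\mathcal N_v$,

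$$\frac{s_i(v)c(u)}{a_i(v)}=\frac{s_i(u)}{s_i(v)}\,\frac{s(v)}{s(u)}\left(\frac{t_i(u\vee v)}{t_i(u\wedge v)}\right)^{1/2}\in[e^{-3r},e^{3r}]\subset[1-\varepsilon,1+\varepsilon].$$

Given $G^\perp$, we have $T=f(N')$, where $f$ is a supremum of affine functions with slopes $c(u_j)$. Thus $f$ is increasing and bi-Lipschitz, and $|s_i(v)f'/a_i(v)-1|\le\varepsilon$ almost everywhere. Stein's identity, applied conditionally to $\psi\circ f$, yields

$$s_i(v)E[N'\psi(T)]=s_i(v)E[f'(N')\psi'(T)]\ge a_i(v)E[\psi'(T)-\varepsilon|\psi'(T)|].$$

Consequently

$$EW^2=E[s_i(v)N'-a_i(v)\psi(T)]^2\le s_i^2(v)-a_i^2(v)\,Eq_\varepsilon(T).$$

Lemma 4.3, with $N=G(v)$ and $\xi=\xi_r$, now proves (4.12).

Taking $T=F_n(v)$ and using Lemma 4.2(b) proves (iii).

For (ii), take $T=F(v)$, so that $\mathrm{AMSE}\,\tilde M_i(x)=EW^2$ by (i). Here $\mu<\infty$ exactly when $\kappa(v,u)>0$ for some $u\in K$. If $g(x)>0$, then $\mathrm{AMSE}\,M_i^*(x)=s_i^2(v)$ by (4.2), and the first part of (4.12) applies.

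If $g(x)=0$, then $v\in K$ and $\mu=0$. With $w=w_{3-i}(x)$ and the other functions evaluated at $v$, (4.2) gives

$$\mathrm{AMSE}\,M_i^*(x)=s_i^2-ws_i^2+\tfrac12w^2s^2=s_i^2-\tfrac12a_i^2+\tfrac12(ws-a_i)^2.\tag{4.13}$$

By the second part of (4.12), $EW^2$ is strictly smaller than both (4.13) and $s_i^2$. □

### 4.5. An example

Let $n_1=n_2$, $M_1\equiv1$ and $M_2(x)=1+\theta(x-b)^+$, where $0<\theta<1$. Both s.f.s equal $e^{-x}$ on $[0,b]$, so the projection estimators converge weakly there.

Given survival to $b$, the second residual life is Pareto with mean 1 and variance $(1+\theta)/(1-\theta)$. Hence, for $x\le b$,
$$\sigma_1^2(x)=1,\qquad\sigma_2^2(x)=1+\frac{2\theta e^{x-b}}{1-\theta}.$$
By (4.13),

$$\frac{\mathrm{AMSE}\,M_1^*(x)}{\mathrm{AMSE}\,\hat M_1(x)}=\frac34+\frac{\theta e^{x-b}}{4(1-\theta)}.$$

As $\theta\to0$ this tends to $3/4$, in line with the gains that Hu et al. (2002) observed for identical populations. As $\theta\to1$ it tends to infinity. With the constants of Theorem 4.3, the corresponding ratio for $\tilde M_1(x)$ is below 1 for every $\theta$. The improvement over the projection estimator can thus be by an arbitrarily large factor.

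## 5. Concluding remarks

Under (A), the failure of weak convergence for curves that touch and separate is a property of pointwise projection, and it can be removed without increasing the AMSE at any age below $b_1$. The bandwidth $r$ stays fixed, so on the contact set the new limit generally differs from (4.2). Theorem 4.2 shows that a first-order change in the estimator there cannot be avoided.

Weak convergence holds for all $r>0$ and $0\le\eta\le\frac12$. The risk comparisons need the constants $\eta_0$ and $r_0$, which depend neither on the distributions nor on $\alpha$. We have proved that these constants exist but have not computed them, and the argument would give small values. The large gains in Section 4.5 come from the variance weights. The role of the term $\eta\gamma$ is to absorb the cost of taking an envelope.

The comparisons are asymptotic, and we make no claim about mean squared errors in finite samples. Censored data, more than two samples, and weak convergence when a support ends in an isolated atom are not treated here.

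## References

Billingsley, P., 1968. Convergence of Probability Measures. Wiley, New York.

Bücher, A., Segers, J., Volgushev, S., 2014. When uniform weak convergence fails: empirical processes for dependence functions and residuals via epi- and hypographs. Ann. Statist. 42, 1598–1634.

Ebrahimi, N., 1993. Estimation of two ordered mean residual life functions. Biometrics 49, 409–417.

El Barmi, H., Mukerjee, H., 2005. Inferences under a stochastic ordering constraint: the k-sample case. J. Amer. Statist. Assoc. 100, 252–261.

El Barmi, H., Mukerjee, H., 2006. Restricted estimation of the cumulative incidence functions corresponding to competing risks. IMS Lecture Notes Monogr. Ser. 49, 241–252.

Hall, W.J., Wellner, J.A., 1979. Estimation of mean residual life. Technical report. Updated version (2017), arXiv:1707.02484.

Hall, W.J., Wellner, J.A., 1981. Mean residual life. In: Csörgő, M., et al. (Eds.), Statistics and Related Topics. North-Holland, Amsterdam, pp. 169–184.

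Hu, X., Kochar, S.C., Mukerjee, H., Samaniego, F.J., 2002. Estimation of two ordered mean residual life functions. J. Statist. Plann. Inference 107, 321–341.

Kelly, R.E., 1989. Stochastic reduction of loss in estimating normal means by isotonic regression. Ann. Statist. 17, 937–940.

Kochar, S.C., Mukerjee, H., Samaniego, F.J., 2000. Estimation of a monotone mean residual life. Ann. Statist. 28, 905–921.

Lee, C.-I.C., 1981. The quadratic loss of isotonic regression under normality. Ann. Statist. 9, 686–688.

Rockafellar, R.T., Wets, R.J.-B., 1998. Variational Analysis. Springer, Berlin.

Rojo, J., 1995. On the weak convergence of certain estimators of stochastically ordered survival functions. Nonparametric Statist. 4, 349–363.

Shao, P.Y.-S., Strawderman, W.E., 1996. Improving on the MLE of a positive normal mean. Statist. Sinica 6, 259–274.

Stein, C.M., 1981. Estimation of the mean of a multivariate normal distribution. Ann. Statist. 9, 1135–1151.

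van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer, New York.

Yang, G.L., 1978. Estimation of a biometric function. Ann. Statist. 6, 112–116.
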